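# Worst-Case Approximation of Least Unsquared Deviations for Cryo-EM Common Lines: Equivalence with Min-UnCut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Singer and Wen estimate the orientations of $K$ cryo-EM images by minimizing the sum of unsquared common-line residuals over all pairs of images. We determine how well this least unsquared deviations (LUD) cost can be minimized when every pair has one arbitrary detected line. Up to an absolute constant factor and an arbitrarily small additive tolerance, the problem is exactly as approximable as Min-UnCut. Hence it has an $O(\sqrt{\log K})$-approximation, and it inherits the known obstructions to a constant factor. For each fixed spectral norm parameter $\alpha<1$, one can find in polynomial time rotations whose cost is within an absolute constant of the constrained optimum, although they need not satisfy the constraint. For $\alpha=1-K^{-\delta}$, such a guarantee would give a constant factor for unweighted Min-UnCut. We also separate the two relaxations of Wang, Singer and Wen. The concave relaxation has gap at most $3\sqrt2$. The convex relaxation has unbounded gap, even for $\alpha=2/3$, and obeys a square-root law that is sharp up to a constant.

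**AMS subject classifications.** 92E10, 90C22, 68W25, 68Q17

## 1. Introduction

In cryo-electron microscopy (cryo-EM), a molecule is reconstructed from noisy projection images whose orientations are unknown. The Fourier transforms of two images are central slices of one volume, so they agree along a line. Three images in general position can be oriented from these common lines, up to a rotation and a reflection [20]. In practice many lines are detected wrongly, and one looks for rotations that fit all detections as well as possible.

Singer and Shkolnisky [19] relaxed the least squares fit to a semidefinite program. Wang, Singer and Wen [22] proposed the more robust LUD fit. They gave two relaxations of it: a convex one, solved by the alternating direction method of multipliers, and a concave one, treated by iteratively reweighted least squares (IRLS). They also added a spectral norm constraint against clustered viewing directions. Their rounding is modeled on the Max-Cut algorithm of Goemans and Williamson [9], but they prove no approximation guarantee.

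Later work includes further formulations of the common-lines problem [6, 15, 17]. There are also exact recovery theorems for robust synchronization, where each measurement is a full relative rotation [13, 14, 21]. We know of two closely related worst-case results. Bandeira, Kennedy and Singer [7] obtain a constant ratio for a maximization problem that contains least squares common lines after an additive shift, and they point out that the ratio does not carry over to the unshifted problem. Amir, Kovalsky and Dym [3] obtain the ratio $\sqrt2$ for unsquared Procrustes alignment, which has a single unknown orthogonal matrix. To our knowledge, neither an approximation ratio nor a hardness result was known for the LUD common-lines problem.

We consider the unweighted problem of [22], with one line for every pair of images and no assumption on the errors. We show that it is equivalent, up to a constant factor, to Min-UnCut, the minimization form of Max-Cut (Theorems 4.1 and 5.4). The lower bound is a short reduction. The main work is the converse: the continuous, nonconvex part of the problem can be solved to within a constant factor, even for degenerate viewing directions, leaving only a choice of signs. Our other results concern the ingredients of [22].

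- The concave relaxation loses at most a factor $3\sqrt2$ (Theorem 3.2).
- If the convex relaxation has mean residual $\varepsilon$, then some rotations have mean residual $O(\sqrt\varepsilon)$. The exponent is optimal, with or without the spectral norm constraint (Theorem 3.3).
- Relative to the optimum under the spectral norm constraint, an absolute constant factor is attainable for each fixed $\alpha<1$. The Min-UnCut obstruction returns at $\alpha=1-K^{-\delta}$ (Theorems 6.1 and 6.2).

All of these statements concern the value of the cost function. They do not bound the distance to the true orientations.

Section 2 fixes notation, and Section 3 treats the two relaxations. Section 4 gives the lower bound and Section 5 the matching algorithm. Section 6 is devoted to the spectral norm constraint, and Section 7 to limitations. One estimate is proved in the Appendix.

## 2. The LUD problem, its relaxations and Min-UnCut

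The input consists of unit column vectors $c_{ij}\in\mathbb R^2$ for all $i\ne j$ in $\{1,\dots,K\}$, where $K\ge3$. A *frame* in $\mathbb R^N$ is an $N\times2$ matrix with orthonormal columns. A frame in $\mathbb R^3$ extends uniquely to a rotation, and we identify the two. For frames $U=(U_1,\dots,U_K)$ put

$$F(U)=\sum_{i\ne j}r_{ij},\qquad r_{ij}=\|U_ic_{ij}-U_jc_{ji}\|. \tag{2.1}$$

The LUD problem is to minimize $F$ over frames in $\mathbb R^3$. We denote its value by $\mathrm{OPT}$.

The Gram matrix $G$ has blocks $G_{ij}=U_i^TU_j$. As $N$ varies, it ranges over $\mathcal G=\{G\succcurlyeq0:\ G_{ii}=I_2\}$. The concave and convex relaxations of [22] are

$$\mathrm{CCV}=\min_{G\in\mathcal G}\sum_{i\ne j}\sqrt{2-2c_{ij}^TG_{ij}c_{ji}},\qquad \mathrm{CVX}=\min_{G\in\mathcal G}\sum_{i\ne j}\|c_{ij}-G_{ij}c_{ji}\|. \tag{2.2}$$

The first objective equals $F(U)$, and we also write it as $F(G)$. The spectral norm constraint, for $\alpha\in[2/3,1)$, is

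$$\|G\|_2=\Big\|\sum_iU_iU_i^T\Big\|_2\le\alpha K. \tag{2.3}$$

We write $\mathrm{OPT}_\alpha$ and $\mathrm{CVX}_\alpha$ for the values under this constraint.

An instance of *Min-UnCut* on $n$ variables has weights $W_{ij}\in[0,1]$ and signs $\pi_{ij}\in\{\pm1\}$. The goal is to minimize

$$\mathrm{UC}(\xi)=\sum_{i<j}W_{ij}\,\mathbf 1[\xi_i\xi_j\ne\pi_{ij}],\qquad \xi\in\{\pm1\}^n .$$

The instance is *unweighted* if all $W_{ij}\in\{0,1\}$.

A *$\beta$-approximation* is a possibly randomized algorithm that, given $\eta\in(0,1)$, returns with probability at least $2/3$ a solution of cost at most $\beta\cdot\text{optimum}+\eta$. Its running time must be polynomial in the size of the instance and $\log(1/\eta)$. We count arithmetic operations, comparisons and square roots. On unweighted instances our hardness reductions produce only the entries $0,\pm1$, so they are also valid in the bit model. Ratios $\beta(n)\ge1$ are assumed nondecreasing and polynomially bounded.

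We refer to the following results.

- **(U1)** Min-UnCut has an $O(\sqrt{\log n})$-approximation [1].
- **(U2)** For each fixed $\delta>0$, an assignment with $\mathrm{UC}(\xi)\le\min\mathrm{UC}+\delta n^2$ can be found in randomized polynomial time [4, 8].
- **(U3)** Assuming the Unique Games Conjecture, Min-UnCut is NP-hard to approximate within any constant [12]. A recent preprint [16] states this without the conjecture, for simple unweighted graphs.

None of our proofs depends on (U3). It serves only to interpret the reductions.

We set $\operatorname{sgn}0=1$. If $g$ is a standard Gaussian vector and $p,q$ are unit vectors at angle $\theta$, then [9]

$$\Pr\big[\operatorname{sgn}\langle g,p\rangle\ne\operatorname{sgn}\langle g,q\rangle\big]=\theta/\pi\le\sin(\theta/2)=\tfrac12\|p-q\|. \tag{2.4}$$

## 3. Pivot rounding and the gaps of the two relaxations

### 3.1. Hinged configurations

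We call $U$ *hinged at $a$* if $r_{ia}=0$ for all $i\ne a$. The next lemma is a pivot argument of the kind familiar from problems on complete graphs, such as [2].

**Lemma 3.1.** *For any frames $U$ in $\mathbb R^N$ there are an index $a$ and frames $U'$ in $\mathbb R^N$, hinged at $a$, such that*
$$\sum_i\|U_i'-U_i\|_2\le F(U)/K\qquad\text{and}\qquad F(U')\le3F(U).$$

*Proof.* Choose $a$ with $\sum_{i\ne a}r_{ia}\le F(U)/K$, and keep $U_a$. For $i\ne a$, let $Q_i$ be a rotation in a two-dimensional subspace that takes $U_ic_{ia}$ to $U_ac_{ai}$, and put $U_i'=Q_iU_i$. Since $\|Q_i-I\|_2=r_{ia}$, the first bound holds. Each $r_{ij}$ grows by at most $\|U_i'-U_i\|_2+\|U_j'-U_j\|_2$, and summing gives the second. ∎

After a global orthogonal transformation, the columns of $U_a'$ are the first two coordinate vectors. Let $c^\perp$ denote $c\in\mathbb R^2$ rotated by $90^\circ$. For $i\neq a$ we then have

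$$U_i'c_{ia}=(c_{ai},0),\qquad U_i'c_{ia}^\perp=(z_ic_{ai}^\perp,\,w_i), \tag{3.1}$$

where $z_i\in\mathbb R$, $w_i\in\mathbb R^{N-2}$ and $z_i^2+\|w_i\|^2=1$. Each frame thus uses the extra dimensions through a single vector.

### 3.2. The concave relaxation

Given $G\in\mathcal G$, factor it into frames and apply Lemma 3.1. Then draw one Gaussian vector $g$ and replace each $w_i$ in (3.1) by the scalar $\varphi(w_i)$, where

$$\varphi(w)=\|w\|\operatorname{sgn}\langle g,w\rangle .$$

The result $\hat U$ consists of frames in $\mathbb R^3$.

**Theorem 3.2.** *For every input and every $G\in\mathcal G$, we have $\mathbb E F(\hat U)\le3\sqrt2\,F(G)$. In particular,*
$$\mathrm{CCV}\le\mathrm{OPT}\le3\sqrt2\,\mathrm{CCV}.$$

*Proof.* Fix a pair $i,j$. Let $p$ and $q$ be the components of $U_i'c_{ij}$ and $U_j'c_{ji}$ in $\mathbb R^{N-2}$, and let $h$ be the distance between their components in $\mathbb R^2$. Almost surely $\varphi(sw_i)=s\varphi(w_i)$ for all real $s$. So the rounding keeps $h$ and replaces $p,q$ by $\varphi(p),\varphi(q)$.

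If $p$ or $q$ vanishes, the residual does not change. Otherwise let $\theta$ be the angle between them, and put

$$A=\sqrt{h^2+(\|p\|-\|q\|)^2},\qquad A'=2\sqrt{\|p\|\|q\|}\,\sin(\theta/2).$$

The residual of $U'$ is $\sqrt{A^2+A'^2}$. The rounded residual is $A$ when the two signs agree, and at most $A+2\min(\|p\|,\|q\|)$ when they differ. By (2.4), its expectation is at most $A+A'\le\sqrt2\sqrt{A^2+A'^2}$. Summing over pairs gives $\mathbb EF(\hat U)\le\sqrt2F(U')$. ∎

### 3.3. The convex relaxation

**Theorem 3.3.** *Every input satisfies $\mathrm{OPT}\le6K\sqrt{\mathrm{CVX}}$. Conversely, for every $K$ divisible by $6$ and every $t\in(0,\pi/2)$, there is an input such that, for all $\alpha\in[2/3,1)$,*

$$\mathrm{OPT}=\mathrm{OPT}_\alpha=\frac{K^2}{9}\sin\frac t2,\qquad \mathrm{CVX}\le\mathrm{CVX}_\alpha\le\frac{K^2}{9}\sin^2\frac t2 .$$

*For these inputs $\mathrm{OPT}\ge\frac K3\sqrt{\mathrm{CVX}_\alpha}$, and the gap is unbounded as $t\to0$.*

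*Proof.* We have $r_{ij}^2=2c_{ij}^T(c_{ij}-G_{ij}c_{ji})\le2\|c_{ij}-G_{ij}c_{ji}\|$. By the Cauchy–Schwarz inequality, a minimizer of the convex relaxation has $F(G)\le K\sqrt{2\,\mathrm{CVX}}$. Theorem 3.2 gives the first claim.

For the example, let $K=6m$ and $h_\theta=(\cos\theta,\sin\theta,0)^T$. Take two classes $A_1,A_2$ with frame $(e_1,e_2)$, and four classes $B_\theta$ with frame $(h_\theta,e_3)$, for $\theta\in\{0,t,\pi/2,\pi/2+t\}$. Each class has $m$ images. Then $\sum_iU_iU_i^T=4mI_3$, so (2.3) holds with $\alpha=2/3$.

For $i\in B_0$ and $j\in B_t$, set $c_{ij}=c_{ji}=(1,0)^T$. Give every other pair a correct common line, using the direction $h_\theta$ between $A_1\cup A_2$ and $B_\theta$. At the given frames, $F=4m^2\sin(t/2)$, and the convex objective is $2m^2(1-\cos t)=4m^2\sin^2(t/2)$.

Now take any frames, and let $l\in A_1$, $i\in B_0$ and $j\in B_t$. Since $c_{il}=c_{ij}$ and $c_{jl}=c_{ji}$, the triangle inequality gives

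$$r_{li}+r_{ij}+r_{jl}\ge\|c_{li}-c_{lj}\|=2\sin(t/2).$$

There are $m^3$ such triples, and each unordered pair occurs in at most $m$ of them. Hence $F\ge4m^2\sin(t/2)$. ∎

The loss comes from the third coordinate of each residual, which disappears when the relaxation is averaged over the two handednesses. In the example, the erroneous residuals are almost perpendicular to both image planes.

## 4. The lower bound

**Theorem 4.1.** *From any Min-UnCut instance on $n\ge2$ variables one can construct common lines for $K=2n$ images such that*

$$\mathrm{CCV}=\mathrm{OPT}=4\min\mathrm{UC}.$$

*From any rotations $U$ one can compute, in polynomial time, an assignment with $\mathrm{UC}(\xi)\le F(U)/4$. Hence a $\beta(K)$-approximation for LUD gives a $\beta(2n)$-approximation for Min-UnCut.*

*Proof.* For $i<j\le n$ set

$$c_{ij}=\Big(\sqrt{1-W_{ij}^2},\ W_{ij}\Big)^T,\qquad c_{ji}=\Big(\sqrt{1-W_{ij}^2},\ \pi_{ij}W_{ij}\Big)^T.$$

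All other vectors are $(1,0)^T$. Given $\xi$, extend it by $\xi_l=1$ for $l>n$. The frames $(e_1,\xi_ie_2)$ then have cost $4\,\mathrm{UC}(\xi)$.

Conversely, let $U_i=(p_i,q_i)$ be frames in any dimension. For $i<j\le n$,

$$W_{ij}\|q_i-\pi_{ij}q_j\|\le r_{ij}+\|p_i-p_j\|\le r_{ij}+\frac1n\sum_{l>n}(r_{il}+r_{jl}).$$

The right sides sum to at most $F(U)/2$. By (2.4), the assignment $\xi_i=\operatorname{sgn}\langle g,q_i\rangle$ has expected cost at most $F(U)/4$. In $\mathbb R^3$, the planes $q_i^\perp$ cut out $O(n^2)$ open cells, and we can try one $g$ from each. ∎

## 5. An algorithm matching the lower bound

The algorithm tries every pivot $a$. Once the frames are hinged at $a$, each image has one unknown, a point on a circle. We relax the circle to a disc and add a linear term that pulls the point toward an initial estimate. Points that stay away from the center are normalized. The remaining images are placed in the plane of the pivot, where only a sign is left to choose.

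### 5.1. Coordinates and basic inequalities

Fix $a$. In this section and the Appendix, indices range over $I=\{1,\dots,K\}\setminus\{a\}$. Define

$$y_i=(c_{ai},0),\qquad n_i=(c_{ai}^\perp,0),\qquad k_{ij}=\langle c_{ij},c_{ia}\rangle,\qquad s_{ij}=\langle c_{ij},c_{ia}^\perp\rangle ,$$

so that $y_i,n_i\in\mathbb R^3$ and $k_{ij}^2+s_{ij}^2=1$. For vectors $v_i=z_in_i+w_ie_3$ with $\|v_i\|\le1$, put

$$x_{ij}=k_{ij}y_i+s_{ij}v_i,\qquad r_{ij}(v)=\|x_{ij}-x_{ji}\| .$$

By (3.1), families of *unit* vectors $v_i$ correspond to rotations hinged at $a$, and their LUD cost is $\sum_{i\ne j}r_{ij}(v)$.

The following quantities depend only on the input:

$$\chi_{ij}=\|y_i\times y_j\|,\qquad S_{ij}=\|k_{ij}y_i-k_{ji}y_j\|+|s_{ij}|+|s_{ji}|,$$

$$\epsilon_{ij}=\operatorname{sgn}s_{ij}\,\operatorname{sgn}s_{ji},\qquad \omega_{ij}=\operatorname{sgn}\langle y_i,y_j\rangle .$$

We set $\epsilon_{ii}=1$. Note that $r_{ij}(v)\le S_{ij}$. We also use the affine function

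$$L_{ij}(z_i)=\frac{\langle x_{ij}-x_{ji},y_j\rangle}{S_{ij}}=\frac{k_{ij}\langle y_i,y_j\rangle+s_{ij}\langle n_i,y_j\rangle z_i-k_{ji}}{S_{ij}}. \tag{5.1}$$

Its slope has absolute value $\kappa_{ij}=|s_{ij}|\chi_{ij}/S_{ij}$. If $S_{ij}=0$, set $L_{ij}=\kappa_{ij}=0$. Finally, let $\kappa_i=\sum_{j\ne i}\kappa_{ij}$.

For the analysis, fix any unit vectors $v_i^*=z_i^*n_i+w_i^*e_3$. Write $r^*_{ij}=r_{ij}(v^*)$ and $\Phi^*=\sum_{i\ne j}r_{ij}^*$.

**Lemma 5.1.** *For all $i\ne j$ the following hold.*

- *(a) $\chi_{ij}\le S_{ij}$ and $|L_{ij}(z_i^*)|\le\frac32r^*_{ij}$.*
- *(b) Both $\|k_{ij}y_i-k_{ji}y_j\|$ and $\|s_{ij}v_i^*-s_{ji}v_j^*\|$ are at most $\chi_{ij}+r_{ij}^*$.*
- *(c) The distance from $y_i$ to $\operatorname{span}(y_j,v_j^*)$ equals $\chi_{ij}|w_j^*|$, and it is at most $|s_{ij}|+r^*_{ij}$.*
- *(d) $\kappa_{ij}|w_i^*|\le\chi_{ij}|w_j^*|+r^*_{ij}$ and $\chi_{ij}|w_j^*|\le3\kappa_{ij}+3r^*_{ij}$.*

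*Proof.* In this proof $x_{ij}$ is evaluated at $v^*$, so it is a unit vector. We have

$$y_i=k_{ij}x_{ij}+s_{ij}t_{ij},\qquad t_{ij}=s_{ij}y_i-k_{ij}v_i^*,\qquad\|t_{ij}\|=1. \tag{5.2}$$

(a) Taking the cross product with $y_j$ gives $|k_{ij}|\chi_{ij}\le\|k_{ij}y_i-k_{ji}y_j\|$. Since $1\le|k_{ij}|+|s_{ij}|$, we get $\chi_{ij}\le S_{ij}$. If $S_{ij}=0$, all the remaining claims are trivial, so assume $S_{ij}>0$. We have $\langle x_{ij}-x_{ji},x_{ji}\rangle=-(r^*_{ij})^2/2$. By (5.2) with the indices exchanged,

$$|\langle x_{ij}-x_{ji},y_j\rangle|\le\tfrac12(r_{ij}^*)^2+|s_{ji}|r_{ij}^*\le\tfrac32S_{ij}r_{ij}^*.$$

(b) Let $P_i=y_iy_i^T$. Then $\|P_i-P_j\|_2=\chi_{ij}$, and

$$k_{ij}y_i-k_{ji}y_j=(P_i-P_j)x_{ij}+P_j(x_{ij}-x_{ji}).$$

This gives the first bound. The complementary projections give the second.

(c) The unit normal $\nu=y_j\times v_j^*$ satisfies $|\langle y_i,\nu\rangle|=\chi_{ij}|w_j^*|$. It is orthogonal to $x_{ji}$, so $|\langle x_{ij},\nu\rangle|\le r_{ij}^*$. Now use (5.2).

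(d) The third coordinate of the residual gives

$$|s_{ij}w_i^*-s_{ji}w_j^*|\le r^*_{ij}. \tag{5.3}$$

Multiplying $|s_{ij}w_i^*|\le|s_{ji}w_j^*|+r_{ij}^*$ by $\chi_{ij}/S_{ij}\le1$ proves the first claim. By (b), $S_{ij}\le\chi_{ij}+(r_{ij}^*+|s_{ij}|)+|s_{ji}|$. Together with (c) and (5.3), this gives $S_{ij}|w_j^*|\le3(|s_{ij}|+r_{ij}^*)$. Multiplying by $\chi_{ij}/S_{ij}$ proves the second claim. ∎

### 5.2. The initial estimate

Let $\hat z_i$ minimize $\sum_{j\ne i}|L_{ij}(z)|$ over $z\in[-1,1]$, and put $\hat w_i=\sqrt{1-\hat z_i^2}$. The root of $L_{ij}$ is the cosine of the angle between planes $a$ and $i$ that the triple $(a,i,j)$ predicts. This step is therefore a weighted median version of the voting method of [18]. For $\sigma\in\{\pm1\}^I$, define the unit vectors

$$v_i^\sigma=\hat z_in_i+\sigma_i\hat w_ie_3 .$$

The signs are read off two reference images. Choose $b,b'\in I$, possibly equal, signs $\gamma_b,\gamma_{b'}$, and numbers $\lambda_b,\lambda_{b'}\ge0$. Set

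$$\ell(i)=\begin{cases}b&\text{if }\lambda_b\chi_{ib}\ge\lambda_{b'}\chi_{ib'},\\ b'&\text{otherwise,}\end{cases}\qquad \sigma_i=\gamma_{\ell(i)}\,\epsilon_{i\ell(i)}. \tag{5.4}$$

Let $\Sigma$ be the list of all sign vectors obtained in this way. For fixed $b,b'$, the set of indices in the first case of (5.4) grows with the ratio $\lambda_b/\lambda_{b'}$. Hence $|\Sigma|\le4K^3$, and $\Sigma$ can be computed by sorting.

**Lemma 5.2.** *Some $\sigma\in\Sigma$ satisfies $\sum_i\kappa_i\|v_i^*-v_i^\sigma\|^2\le90\,\Phi^*$.*

*Proof.* By Lemma 5.1(a) and the minimality of $\hat z_i$,

$$\sum_i\kappa_i|\hat z_i-z_i^*|\le\sum_{i\ne j}\big(|L_{ij}(\hat z_i)|+|L_{ij}(z_i^*)|\big)\le3\Phi^*. \tag{5.5}$$

We next select the reference images. For $\mu>0$ put

$$\rho_j=\mu+\sum_{i\ne j}r^*_{ij},\qquad T=\sum_j\rho_j,\qquad\lambda_j=|w_j^*|/\rho_j,\qquad m_j=\lambda_jy_j .$$

The vectors $m_j$ lie in a plane. If they span it, choose $b,b'$ maximizing $\|m_b\times m_{b'}\|$, as in Auerbach's lemma. Otherwise choose $b=b'$ maximizing $\|m_b\|$. In both cases every $m_j$ is a combination of $m_b$ and $m_{b'}$ with coefficients in $[-1,1]$; in the first case this is Cramer's rule. Taking cross products with $y_i$ gives $\lambda_j\chi_{ij}\le\lambda_b\chi_{ib}+\lambda_{b'}\chi_{ib'}$. Multiplying by $\rho_j$ and summing, we obtain

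$$\sum_j\chi_{ij}|w_j^*|\le2T\lambda_{\ell(i)}\chi_{i\ell(i)} . \tag{5.6}$$

Take $\gamma_b=\operatorname{sgn}w_b^*$ and $\gamma_{b'}=\operatorname{sgn}w_{b'}^*$ in (5.4), and let $J=\{i:\sigma_i\ne\operatorname{sgn}w_i^*\}$. Let $i\in J$ and $\ell=\ell(i)$. Then $\ell\ne i$, and the product of $s_{i\ell}w_i^*$ and $s_{\ell i}w_\ell^*$ is nonpositive. So (5.3) gives $|s_{i\ell}w_i^*|\le r^*_{i\ell}$, and Lemma 5.1(c) gives

$$|w_i^*|\,\chi_{i\ell}|w_\ell^*|\le2r^*_{i\ell}.$$

Combining this with Lemma 5.1(d) and (5.6), we obtain

$$\sum_{i\in J}\kappa_i|w_i^*|^2\le\Phi^*+\sum_{i\in J}|w_i^*|\sum_j\chi_{ij}|w_j^*|\le\Phi^*+4T\sum_{i\in J}\frac{r^*_{i\ell(i)}}{\rho_{\ell(i)}}\le\Phi^*+8T .$$

Now let $\mu\to0$. Then $T\to\Phi^*$, and since $\Sigma$ is finite, some $\sigma\in\Sigma$ has $\sum_{i\in J}\kappa_i|w_i^*|^2\le9\Phi^*$.

Finally, $(z_i^*-\hat z_i)^2\le2|z_i^*-\hat z_i|$ and

$$(|w_i^*|-\hat w_i)^2\le\big||w_i^*|^2-\hat w_i^2\big|\le2|z_i^*-\hat z_i| .$$

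For $i\in J$ we also use $(|w_i^*|+\hat w_i)^2\le8|w_i^*|^2+2(|w_i^*|-\hat w_i)^2$. Thus

$$\|v_i^*-v_i^\sigma\|^2\le6|z_i^*-\hat z_i|+8|w_i^*|^2\,\mathbf 1[i\in J].$$

Summing with weights $\kappa_i$ and using (5.5) gives the bound $18\Phi^*+72\Phi^*$. ∎

### 5.3. The convex program

For $\sigma\in\Sigma$, consider the convex function

$$\Psi_\sigma(v)=\sum_{i\ne j}\big(r_{ij}(v)+|L_{ij}(z_i)|\big)+\sum_i\kappa_i\big(1-\langle v_i,v_i^\sigma\rangle\big) \tag{5.7}$$

on the product of the discs $z_i^2+w_i^2\le1$. It can be minimized to additive accuracy $\eta'$ in time polynomial in $K$ and $\log(1/\eta')$, for instance by the ellipsoid method. A linear anchor term is also used against collapse in phase retrieval [5, 10].

On unit vectors, the anchor term is half a squared distance. For the $\sigma$ of Lemma 5.2, Lemma 5.1(a) therefore gives

$$\Psi_\sigma(v^*)\le\big(1+\tfrac32+45\big)\Phi^*\le48\Phi^* .$$

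Inside the disc, the anchor term controls the defect $\Delta_i=1-\|v_i\|^2$, because $\Delta_i\le2(1-\langle v_i,v_i^\sigma\rangle)$.

Let $v$ be the computed minimizer for this $\sigma$, and define

$$E_{ij}=r^*_{ij}+r_{ij}(v)+|L_{ij}(z_i)|+|L_{ji}(z_j)|+\kappa_{ij}\Delta_i+\kappa_{ji}\Delta_j .$$

Then

$$\mathcal E:=\sum_{i\ne j}E_{ij}\le\Phi^*+4\Psi_\sigma(v)\le193\,\Phi^*+4\eta'. \tag{5.8}$$

### 5.4. The rounding step

For a threshold $\tau\in[\frac14,\frac12]$, let $B_\tau=\{i:\|v_i\|<\tau\}$. Given signs $\xi_i$ on $B_\tau$, set

$$u_i=\begin{cases}v_i/\|v_i\|,&i\notin B_\tau,\\ \xi_in_i,&i\in B_\tau.\end{cases} \tag{5.9}$$

Let $\mathrm{UC}_\tau$ be the Min-UnCut instance on $B_\tau$ with

$$W_{ij}=\max(|s_{ij}|,|s_{ji}|),\qquad\pi_{ij}=\epsilon_{ij}\omega_{ij}.$$

> **Algorithm 1.** For every pivot $a$, compute $\hat z$ and $\Sigma$. For every $\sigma\in\Sigma$:
>
> 1. Minimize (5.7) to accuracy $\eta'$.
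> 2. For each of the at most $K$ distinct sets $B_\tau$, run a Min-UnCut algorithm on $\mathrm{UC}_\tau$, and form rotations from (5.9).
>
> Return the rotations of smallest LUD cost.

The next lemma charges the rounding error of each pair to $E_{ij}$. It is proved in the Appendix.

**Lemma 5.3.** *Let $i\ne j$.*

*(a) There is a function $D_{ij}(\tau)$, whose average over $[\frac14,\frac12]$ is at most $200E_{ij}$, such that for all $\tau$ and $\xi$,*
$$r_{ij}(u)\le D_{ij}(\tau)+2W_{ij}\,\mathbf 1[\,i,j\in B_\tau,\ \xi_i\xi_j\ne\pi_{ij}\,].$$

*(b) Let $\xi_i^*=\operatorname{sgn}\langle g,v_i^*\otimes n_i\rangle$, where $g$ is a standard Gaussian vector in $\mathbb R^9$. If $i,j\in B_\tau$, then*
$$W_{ij}\Pr[\xi_i^*\xi_j^*\ne\pi_{ij}]\le12E_{ij}.$$

Summing (b) over unordered pairs shows that $\min\mathrm{UC}_\tau\le6\mathcal E$ for every $\tau$. By (a), there is a threshold $\tau$ such that, for all $\xi$,

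$$\sum_{i\ne j}r_{ij}(u)\le200\,\mathcal E+4\,\mathrm{UC}_\tau(\xi). \tag{5.10}$$

**Theorem 5.4.** *There is an absolute constant $C$ such that, given a $\beta(n)$-approximation for Min-UnCut, Algorithm 1 is a $C\beta(K)$-approximation for the LUD problem (2.1). In particular, the LUD problem has an $O(\sqrt{\log K})$-approximation.*

*Proof.* Apply Lemma 3.1 to optimal rotations. This gives a pivot $a$ and unit vectors $v^*$ with $\Phi^*\le3\,\mathrm{OPT}$. The algorithm tries this pivot, the sign vector of Lemma 5.2, and the set $B_\tau$ of (5.10). Run the Min-UnCut algorithm with tolerance $\eta'$. If that one call succeeds, the output costs at most

$$\big(200+24\beta(K)\big)\mathcal E+4\eta'\le224\,\beta(K)\,(579\,\mathrm{OPT}+4\eta')+4\eta' .$$

Take $\eta'=\eta/(900\beta(K))$. There are $O(K^4)$ convex programs and $O(K^5)$ Min-UnCut calls, so the running time is polynomial. The last claim follows from (U1). ∎

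Theorems 4.1 and 5.4 give the stated equivalence. A ratio $o(\sqrt{\log K})$ for LUD would improve (U1), and a constant ratio faces the obstruction (U3).

## 6. The role of the spectral norm constraint

In the optimal solutions constructed in Section 4, all image planes coincide. Constraint (2.3) excludes such solutions, and for fixed $\alpha$ this removes the obstruction. The reason is that $B_\tau$ becomes so small that an additive approximation on it suffices. Karpinski and Schudy [11] use the same principle for dense discrete problems.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for each fixed $\alpha\in[2/3,1)$, a randomized polynomial-time algorithm returns, with probability at least $2/3$, rotations of cost at most $C\,\mathrm{OPT}_\alpha+\eta$. The running time depends on $\alpha$, and the output is not required to satisfy (2.3).*

*Proof.* Run Algorithm 1 using (U2) with $\delta=1-\alpha$. Let $U$ attain $\mathrm{OPT}_\alpha$, and obtain $a$ and $v^*$ from Lemma 3.1, so that $\Phi^*\le3F(U)$. By (5.10), the output costs at most

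$$224\,\mathcal E+4\delta|B_\tau|^2 .$$

If $F(U)>\delta K^2/2$, then $\delta|B_\tau|^2\le2F(U)$. So assume that $F(U)\le\delta K^2/2$. For every unit vector $y$,

$$\sum_{j=1}^K\operatorname{dist}(y,\operatorname{range}U_j)\ge\sum_{j=1}^K\big(1-\|U_j^Ty\|^2\big)\ge\delta K .$$

Passing to the hinged frames lowers the left side by at most $F(U)/K\le\delta K/2$. The vector $y_i$ lies in the hinged planes $a$ and $i$. Lemma 5.1(c) and (d) therefore give

$$\frac{\delta K}2\le\sum_{j\in I\setminus\{i\}}\chi_{ij}|w_j^*|\le3\kappa_i+3\sum_{j\in I\setminus\{i\}}r^*_{ij}.$$

Sum this over $i\in B_\tau$, where $\Delta_i\ge3/4$. We get

$$\frac{\delta K|B_\tau|}2\le4\sum_i\kappa_i\Delta_i+3\Phi^*\le3\mathcal E ,$$

so $\delta|B_\tau|^2\le6\mathcal E$. In both cases the claim follows from (5.8) with $\eta'=\eta/1000$. ∎

The theorem does not extend to $\alpha$ approaching $1$ at a polynomial rate, unless Min-UnCut has a constant-factor approximation.

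**Theorem 6.2.** *Fix $\delta>0$ and $\beta\ge1$. Suppose that, for all large $K$, a polynomial-time algorithm returns rotations of cost at most $\beta\,\mathrm{OPT}_\alpha+1$, where $\alpha=1-K^{-\delta}$. Then unweighted Min-UnCut has a $2\beta$-approximation.*

*Proof.* Take an unweighted instance on $n$ variables with minimum $M$. The case $M=0$ is solved by propagating signs, so assume $M\ge1$.

Replace each variable by $m$ copies, with $m$ even, and each constraint by the $m^2$ constraints between copies. The new minimum is $m^2M$. Indeed, keeping one uniformly random copy of each variable divides the cost of any assignment by $m^2$ in expectation. This choice can be derandomized by conditional expectations.

Apply Theorem 4.1 to the enlarged instance, so that $K=2nm$. The optimal frames constructed there all have normal $\pm e_3$. Split them into four equal groups, and rotate the groups by the angles $\pm t$ about $e_1$ and $\pm t$ about $e_2$, where $t=1/(8n^2)$. The cost grows by at most $2tK^2=m^2$. The new unit normals $\nu_i$ satisfy

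$$\sum_i\nu_i\nu_i^T=K\operatorname{diag}\big(\tfrac12\sin^2t,\ \tfrac12\sin^2t,\ \cos^2t\big).$$

Since $U_iU_i^T=I_3-\nu_i\nu_i^T$, we have $\|G\|_2=K(1-\frac12\sin^2t)$.

Choose $m$, polynomial in $n$, so large that $K^{-\delta}\le\frac12\sin^2t$. Then $\mathrm{OPT}_\alpha\le m^2(4M+1)$. The assumed algorithm and Theorem 4.1 now yield an assignment for the original instance of cost at most $(\beta(4M+1)+1)/4\le2\beta M$. ∎

## 7. Discussion

The comparison with Max-Cut made in [22] describes the worst-case complexity of the LUD problem up to a constant factor. It also clarifies the roles of the two relaxations. The concave relaxation is always within $3\sqrt2$ of the true optimum, but by Theorem 4.1 it is at least as hard to approximate as Min-UnCut. The convex relaxation can be solved efficiently, but its value controls the optimum only through a square root. Theorem 3.2 applies to every feasible $G$, so it can be used to round any IRLS iterate.

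Our results have limits. The constants proved in Theorems 5.4 and 6.1 are of order $10^5$, and Algorithm 1 is not meant for practical use. We report no numerical experiments. The hard instances are degenerate and say nothing about typical micrographs. The pivot argument uses a line for every pair with equal weights, so we make no claim for missing or weighted lines.

Three questions remain open: the exact gap of the concave relaxation, whether the constant in Theorem 6.1 can be taken arbitrarily close to $1$, and whether Theorem 5.4 holds for the exponents $p<1$ suggested in [22].

## References

1. A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev, *$O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems*, STOC 2005.
2. N. Ailon, M. Charikar and A. Newman, *Aggregating inconsistent information: ranking and clustering*, J. ACM 55 (2008).
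3. T. Amir, S. Kovalsky and N. Dym, *Symmetrized robust Procrustes: constant-factor approximation and exact recovery*, arXiv:2207.08592.
4. S. Arora, D. Karger and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, J. Comput. System Sci. 58 (1999).
5. S. Bahmani and J. Romberg, *Phase retrieval meets statistical learning theory: a flexible convex relaxation*, AISTATS 2017.
6. A. S. Bandeira, Y. Chen and A. Singer, *Non-unique games over compact groups and orientation estimation in cryo-EM*, arXiv:1505.03840.
7. A. S. Bandeira, C. Kennedy and A. Singer, *Approximating the little Grothendieck problem over the orthogonal and unitary groups*, Math. Program. 160 (2016); arXiv:1308.5207.
8. A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica 19 (1999).
9. M. X. Goemans and D. P. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. ACM 42 (1995).
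10. T. Goldstein and C. Studer, *PhaseMax: convex phase retrieval via basis pursuit*, IEEE Trans. Inform. Theory 64 (2018).
11. M. Karpinski and W. Schudy, *Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems*, STOC 2009.
12. S. Khot, G. Kindler, E. Mossel and R. O'Donnell, *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?*, SIAM J. Comput. 37 (2007).
13. G. Lerman and Y. Shi, *Robust group synchronization via cycle-edge message passing*, arXiv:1912.11347.
14. H. Liu, X. Li and A. M.-C. So, *ReSync: Riemannian subgradient-based robust rotation synchronization*, arXiv:2305.15136.
15. T. Muller, A. L. Duncan, E. J. Verbeke and J. Kileel, *Algebraic constraints and algorithms for common lines in cryo-EM*, arXiv:2403.16879.
16. OpenAI, *Constant-factor hardness of Min-UnCut*, preprint, September 2026, github.com/openai/math.
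17. Y. Shi, A. Singer, J. Wang and R. Yang, *Orientation estimation of cryo-EM images for molecules with arbitrary symmetry by semidefinite programming*, arXiv:2610.18691.
18. A. Singer, R. R. Coifman, F. J. Sigworth, D. W. Chester and Y. Shkolnisky, *Detecting consistent common lines in cryo-EM by voting*, J. Struct. Biol. 169 (2010).
19. A. Singer and Y. Shkolnisky, *Three-dimensional structure determination from common lines in cryo-EM by eigenvectors and semidefinite programming*, SIAM J. Imaging Sci. 4 (2011).
20. M. van Heel, *Angular reconstitution: a posteriori assignment of projection directions for 3D reconstruction*, Ultramicroscopy 21 (1987).
21. L. Wang and A. Singer, *Exact and stable recovery of rotations for robust synchronization*, arXiv:1211.2441.
22. L. Wang, A. Singer and Z. Wen, *Orientation determination of cryo-EM images using least unsquared deviations*, SIAM J. Imaging Sci. 6 (2013); arXiv:1211.7045.

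## Appendix A. The rounding error of a single pair

We prove Lemma 5.3. We drop the indices and mark with a prime the quantities with $i$ and $j$ exchanged. Thus $s=s_{ij}$, $s'=s_{ji}$, $v=v_i$, $v'=v_j$, and $r=r_{ij}(v)\le E$. If $S=0$, then $W=0$ and the residual vanishes identically, so assume $S>0$.

Put $q=\chi+r^*$. Lemma 5.1(b) gives

$$\|ky-k'y'\|\le q,\qquad\big||s|-|s'|\big|\le q,\qquad S\le q+2W. \tag{A.1}$$

We will also use the following inequality for nonzero vectors, which holds because projection onto a ball is nonexpansive:

$$\Big\|\frac p{\|p\|}-\frac{p'}{\|p'\|}\Big\|\le\frac{\|p-p'\|}{\min(\|p\|,\|p'\|)}. \tag{A.2}$$

**Case 1: $W\le2q$.** Here $1\le5(\chi+r^*)/S$. Since $|s|+|s'|\le S$,

$$|s|\Delta+|s'|\Delta'\le5(\kappa\Delta+\kappa'\Delta'+r^*)\le5E .$$

We always have $\|u-v\|\le2\Delta$. Indeed, outside $B_\tau$ the left side is $1-\|v\|\le\Delta$. Inside $B_\tau$ it is at most $3/2$, while $\Delta\ge3/4$. Hence $r_{ij}(u)\le r+10E$, and (a) holds with $D=11E$. If $i,j\in B_\tau$, then $\frac34W\le5E$, which proves (b).

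**Case 2: $W>2q$.** By (A.1), we have $\min(|s|,|s'|)\ge W/2$ and $S\le5W/2$. So $\kappa,\kappa'\ge\chi/5$, and

$$q(\Delta+\Delta')\le5(\kappa\Delta+\kappa'\Delta')+2r^*\le5E. \tag{A.3}$$

For any $p,p'$ in the unit ball, the numbers $W\|p-\epsilon p'\|$ and $\|sp-s'p'\|$ differ by at most $\big||s|-|s'|\big|\le q$. We have $\|sv-s'v'\|\le r+q$ by (A.1), and $\|sv_i^*-s'v_j^*\|\le q$ by Lemma 5.1(b). Therefore

$$W\|v-\epsilon v'\|\le r+2q,\qquad W\|v_i^*-\epsilon v_j^*\|\le2q. \tag{A.4}$$

*Case 2a: $\|v\|\ge\frac12$ and $\|v'\|\ge\frac12$.* Neither index belongs to any $B_\tau$, so only (a) needs proof. We show that the two normalizations nearly cancel.

Since $\|x\|^2=1-s^2\Delta$, the definition (5.1) gives

$$|s^2\Delta-s'^2\Delta'|=|\langle x-x',\ ky+k'y'+sv+s'v'\rangle|\le S\big(|L'|+|L|+r\big)\le\tfrac52WE .$$

By symmetry we may assume $W=|s|$. Then

$$|s|\Delta-|s'|\Delta'=\frac{s^2\Delta-s'^2\Delta'}W-\Delta'\,\frac{|s'|}W\,\big(W-|s'|\big).$$

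By (A.1) and (A.3), this has absolute value at most $\frac52E+q\Delta'\le\frac{15}2E$.

Now write $u=v+\Delta f(v)$, where

$$f(p)=\frac{p}{\|p\|(1+\|p\|)} .$$

The map $f$ is odd and bounded by $1$. By (A.2), it is $3$-Lipschitz on $\{\|p\|\ge\frac12\}$. Using (A.3) and (A.4),

$$\begin{aligned}r_{ij}(u)&\le r+\big\||s|\Delta f(v)-|s'|\Delta'f(\epsilon v')\big\|\\&\le r+\tfrac{15}2E+3\Delta'(r+2q)\le42E .\end{aligned}$$

So (a) holds with $D=42E$.

*Case 2b: $\min(\|v\|,\|v'\|)<\frac12$.* Now $\Delta+\Delta'\ge3/4$, so (A.3) gives $q\le7E$. By (A.4),

$$W\|v-\epsilon v'\|\le15E,\qquad W\|v_i^*-\epsilon v_j^*\|\le14E. \tag{A.5}$$

The angle between $n$ and $\omega n'$ is at most $\pi/2$, and its sine is $\chi$. Hence

$$\|n-\omega n'\|\le\sqrt2\,\chi\le10E. \tag{A.6}$$

By (A.1),

$$r_{ij}(u)\le2q+W\|u-\epsilon u'\|\le14E+W\|u-\epsilon u'\| .$$

We bound the last term according to the position of $\tau$.

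- If neither index is in $B_\tau$, both norms are at least $\frac14$. The term is then at most $60E$, by (A.2) and (A.5).
- If exactly one index is in $B_\tau$, the term is at most $2W$. For uniform $\tau$, this event has probability at most $4\big|\|v\|-\|v'\|\big|\le4\|v-\epsilon v'\|$.
- If both indices are in $B_\tau$ and $\xi_i\xi_j=\epsilon\omega$, the term equals $W\|n-\omega n'\|\le10E$.
- If both indices are in $B_\tau$ and $\xi_i\xi_j\ne\epsilon\omega$, the term is at most $2W$.

So (a) holds with

$$D(\tau)=74E+2W\,\mathbf 1[\text{exactly one of }i,j\text{ is in }B_\tau].$$

By (A.5), the average of $D$ is at most $74E+120E\le200E$.

For (b), apply (2.4) to the unit vectors $v_i^*\otimes n$ and $(\epsilon v_j^*)\otimes(\omega n')$. By (A.5) and (A.6),

$$W\Pr[\xi_i^*\xi_j^*\ne\epsilon\omega]\le\frac W2\big(\|v_i^*-\epsilon v_j^*\|+\|n-\omega n'\|\big)\le7E+5E=12E .\qquad∎$$
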